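# Learning a Nearly Optimal Representation System When Answers Have Few Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When defaults conflict, a priority ordering decides which extension to believe. Finding the most accurate ordering is intractable, so Greiner and Schuurmans learn a locally optimal one. We give a condition under which a learner can compete with the *global* optimum, provided it may return a system that is not itself an ordering. The condition is that the parameter settings producing any one answer are described by a bounded number of efficiently computable conjunctions, of any length. For every fixed $\gamma>0$, our learner then reaches error $(1+\gamma)\,\mathrm{opt}+\epsilon$ in polynomial time, under any distribution and any noise, even if a query has exponentially many possible answers. This applies to predicting the entire extension of a default theory whose consistent sets form a matroid, or whose conflicts form a graph with no large induced star or path. It also applies to any theory with an efficient consistency test if answers include the order of derivation. For learners based on convex surrogates, the condition on graphs is necessary as well as sufficient.

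## 1 Introduction

A reasoner that works with defaults must often choose among several maximal consistent sets of them, called extensions. Greiner and Schuurmans [GS94] proposed letting experience make this choice. Each priority ordering of the defaults determines a representation system, and the best system is the one most often correct on the queries that actually occur. Since finding that ordering is NP-hard, their OptAcc algorithm climbs until no single move gains more than $\epsilon$.

Such an ordering can be very poor. Take $n/2$ conflicting pairs of defaults, and let each query concern one uniformly chosen pair. An ordering that gets every pair backwards has accuracy 0, and no move gains more than $2/n$, although the best ordering has accuracy 1. The problem becomes harder when an answer rests on many defaults at once, as envisaged in [GS94, §4.2]. A query then has exponentially many extensions, each with exponentially many derivations, and one wrong priority can spoil the answer.

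We show that global optimality can nevertheless be approached in a wide range of cases. For example, suppose that for every query the consistent sets of defaults form a matroid, which may change arbitrarily from query to query. Let opt be the probability that the best ordering fails to select exactly the correct extension. Our algorithm, CertAcc, learns a system that fails with probability at most
$$(1+\gamma)\,\mathrm{opt}+\epsilon,$$
using $n^{O(1/\sqrt\gamma)}\mathrm{poly}(1/\epsilon)$ steps and consistency tests. The learned system has two parts: a committee of priority relations, possibly cyclic, that propose extensions, and an arbiter that chooses among the proposals.

Section 2 defines the property of inference procedures that makes this possible. Section 3 presents CertAcc, proves it correct for every procedure with that property (Theorem 1), and applies it to three classes of default theories (Theorem 2). Section 4 discusses its limits, and classifies the hereditary classes of pairwise conflicts for which a convex method can give such a guarantee (Theorem 3). Proofs are in the appendices.

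**Related Research:** When all applicable defaults exclude one another, our task is the "sleeping experts" problem of [KNS10] with one correct expert. Emamjomeh-Zadeh et al. [EWLK21] solve that case efficiently within a factor $O(\log n)$. Their method runs a tournament among all possible answers, which cannot be listed in our setting. For matroids, Oki and Sakaue [OS26] bound the regret of online inverse optimization by $O((C+1)n\log n)$ when $C$ examples are corrupted. Our mistake bound charges $1+\gamma$ per corrupted example, at the price of a larger additive term. Rohatgi et al. [RBHKF25] study learning from long traces under misspecification. For stochastic models and Hellinger distance, they show that next-token objectives lose a factor proportional to the length of the trace. We treat deterministic procedures with Boolean parameters, and our factor is independent of that length.

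We borrow several ideas. Low-degree polynomials are a standard tool of agnostic learning [KKMS08], and the square-root saving from Chebyshev polynomials is familiar from [NS94]; see [CGKPT24] for a use in choice models. Our committee is inspired by the conditioning of relaxations before rounding [BRS11] and by list-decodable learning [KKK19]. The update is online gradient descent [Zin03]. Our lower bounds concern a notion close to convex calibration dimension [RA16], and follow the approximate-rank approach of [KS10, She11].

## 2 Framework

This section first defines the general families of systems that we can learn, and then the default theories of interest.

### 2.1 Certified Families

Query/answer pairs $(q,a)$ are drawn independently from an unknown distribution. We assume nothing about it, and the answer need not be determined by the query. The error of a system is the probability that it does not return $a$ on $q$. Silence (`IDK`) counts as an error.

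A *family* is an inference procedure $\mathrm R(q,z)$ with $N\ge2$ Boolean parameters $z\in\{0,1\}^N$, together with a nonempty set $Z$ of *admissible* settings. Typically each bit says which of two defaults has priority, and a setting is admissible if it comes from an ordering. Our benchmark is
$$\mathrm{opt}=\min_{z\in Z}\Pr[\mathrm R(q,z)\ne a].$$

**Definition.** A family is *$r$-certified* if there is a procedure $\mathrm{Cert}(q,a)$ that returns at most $r$ satisfiable conjunctions of literals in $z$, the *certificates* of $a$, such that:

- **(C1)** if any $z\in\{0,1\}^N$ satisfies a certificate of $a$, then $\mathrm R(q,z)=a$;
- **(C2)** if $z\in Z$ and $\mathrm R(q,z)=a$, then $z$ satisfies a certificate of $a$.

Neither the length of a certificate nor the number of answers is restricted. The learner uses R and Cert as black boxes and needs no description of $Z$.

### 2.2 Prioritized Default Theories

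There are $n$ defaults. A query $q$ specifies a set $H_q$ of applicable defaults, along with facts that determine which subsets of $H_q$ are consistent. The empty set is consistent, and so is every subset of a consistent set. An *extension* is a maximal consistent subset of $H_q$.

An ordering $\Upsilon$ *selects* an extension by going through $H_q$ in order and adopting each default that is consistent with those already adopted [Bre89]. Unless stated otherwise, the answer to $q$ is this entire set, with no indication of how it was derived.

Two kinds of conflict will concern us.

- The conflicts are *matroidal* if the consistent sets are the independent sets of a matroid. Examples are disjoint groups of mutually exclusive defaults, nested quotas ("at most $k$ of these hold"), and assumed links that must not close an undirected cycle.
- The conflicts are *pairwise* if the consistent sets are the independent sets of a *conflict graph* on $H_q$.

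## 3 The CertAcc Algorithm

Given $r$ and $\gamma\in(0,1]$, put
$$\kappa=\frac1{\lceil5/\gamma\rceil},\qquad k=\Big\lceil\log_2\frac r\kappa\Big\rceil,\qquad m=\Big\lceil\frac4{\sqrt\kappa}\Big\rceil,\qquad \eta=\frac{\kappa^2}{2r^2},$$
and let $d=\max\{k,(2r-1)(2m-2)\}=O(r/\sqrt\gamma)$.

**Weights.** Write functions on $\{0,1\}^N$ as $f=\sum_I\hat f(I)\chi_I$, where $\chi_I(z)=\prod_{i\in I}(1-2z_i)$. CertAcc keeps a real weight $x_I$ for each of the $M\le(N+1)^d$ sets with $1\le|I|\le d$. These weights give each $f$ of degree at most $d$ a *score*
$$\langle x,f\rangle=\hat f(\emptyset)+\sum_{1\le|I|\le d}x_I\hat f(I).$$
Scores are linear in $f$, and $\langle x,1\rangle=1$. The weights are unconstrained, so a nonnegative function may have a negative score. We identify a conjunction with its 0/1 indicator.

**The committee.** For each satisfiable conjunction $T$ of fewer than $k$ literals, including the empty one, define a setting $z^T$ by
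$$z^T_i=1\iff\langle x,Tz_i\rangle\ge\tfrac12\langle x,T\rangle .$$
These settings, at most $(2N+1)^k$ in number, form the committee. They need not be admissible. If they all miss a certificate, however long, then a short piece of that certificate is to blame.

**Lemma 1.** *If no committee member satisfies a satisfiable conjunction $C$, then one can find a sub-conjunction $T_C$ of $C$, with at most $k$ literals, such that $\langle x,T_C\rangle\le2^{-k}$.*

**The arbiter.** The indicator of an answer may have very high degree. The next lemma replaces it by a low-degree *share*. The degree does not depend on how many answers compete.

**Lemma 2.** *Fix a query and a nonempty finite set $S$ of answers, each having a certificate. One can construct functions $F^S_a$, $a\in S$, of degree at most $d$, such that everywhere on $\{0,1\}^N$*
$$\sum_{a\in S}F^S_a=1,\qquad-\kappa\le F^S_a\le1+\kappa,$$
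*and $F^S_a(z)\ge1$ whenever $z$ satisfies a certificate of $a$.*

Figure 1 gives the code. The arbiter deletes low-scoring proposals one at a time, recomputing the shares after each deletion. The scores of the shares always sum to 1. Hence the last proposal is never deleted, and the final scores form a probability distribution.

> **Answer**$(x,q)$
> 1. Let $S$ be the set of committee answers $\mathrm R(q,z^T)$ that have a certificate.
> 2. While some $a\in S$ has $\langle x,F^S_a\rangle<\kappa$, delete the first such $a$ from $S$.
> 3. If $S$ is empty, return `IDK`. Otherwise return $a\in S$ with probability $\langle x,F^S_a\rangle$.
>
> **Update**$(x,q,a)$
> 1. Simulate Answer$(x,q)$, and let $e$ be the probability that it does not return $a$.
> 2. If $a$ was ever in $S$, let $W=F^S_a$ for the last $S$ that contained $a$. Otherwise let $W=\sum_{C\in\mathrm{Cert}(q,a)}T_C$.
> 3. If $e>0$, add $\eta\hat W(I)$ to each weight $x_I$.
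>
> **CertAcc**$(\gamma,\epsilon,\delta)$
> 1. Let $L=\lceil16Mr^2/(\kappa^2\epsilon)\rceil$ and $K=\lceil(4/\epsilon)\ln(2/\delta)\rceil$.
> 2. Build $K$ candidates independently, as follows. Draw $t$ uniformly from $\{0,\dots,L-1\}$. Starting from $x=0$, apply Update to $t$ fresh samples. Draw $\omega$ uniformly from the multiples of $1/\lceil8/\epsilon\rceil$ in $[0,1)$. The candidate runs Answer$(x,\cdot)$, lays out the final probabilities as consecutive intervals of $[0,1)$, and returns the answer whose interval contains $\omega$.
> 3. Return the candidate with the fewest errors on $\lceil(8/\epsilon^2)\ln(4K/\delta)\rceil$ fresh samples.

**Fig. 1.** Code for CertAcc

In the following, a call to R or Cert, or a comparison of two answers, counts as one step.

**Theorem 1.** *Consider any $r$-certified family, with $\gamma\in(0,1]$ and $\epsilon,\delta\in(0,1)$.*

1. *Apply Update to an arbitrary sequence of query/answer pairs, starting from $x=0$. Let $e_t$ be the probability that Answer errs on the $t$-th pair, before it is used for updating. If some admissible setting makes $E^*$ errors on the sequence, then*
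$$\sum_te_t\le(1+\gamma)E^*+2Mr^2/\kappa^2.$$
2. *For every distribution, with probability at least $1-\delta$, CertAcc returns a deterministic system whose error is at most $(1+\gamma)\,\mathrm{opt}+\epsilon$.*

*Answer and Update take $N^{O(r/\sqrt\gamma)}$ steps. CertAcc uses $N^{O(r/\sqrt\gamma)}\mathrm{poly}(1/\epsilon,\log(1/\delta))$ steps and samples.*

In particular, taking $\gamma=\epsilon$ gives accuracy within $2\epsilon$ of the global optimum, whether that optimum is high or low.

To apply the theorem to default theories, we must make sense of priorities that come from no ordering. The next result does so.

**Theorem 2.** *In each case below, the systems given by orderings of $n$ defaults are the admissible members of a 1-certified family.*

1. *All conflicts are matroidal, and the answer is the selected extension.*
2. *All conflicts are pairwise, no conflict graph has an induced star or an induced path on $b$ vertices, for a fixed $b$, and the answer is the selected extension.*
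3. *The conflicts are arbitrary, and the answer lists the selected extension in the order of adoption.*

*In each case $N$ is polynomial in $n$, and R and Cert use polynomially many operations and consistency tests. Hence CertAcc competes with the best ordering, as in Theorem 1, at cost $n^{O(1/\sqrt\gamma)}\mathrm{poly}(1/\epsilon,\log(1/\delta))$. In case 2 the constant in the exponent depends on $b$.*

## 4 Issues and Extensions

This section considers which conflicts can be handled, other inference procedures, efficiency, and the form of the learned system.

### 4.1 Which Conflicts Can Be Handled?

With one bit per pair of defaults, matroids are *exactly* the theories whose extensions are 1-certified. In any other theory there are a set $I$ and further defaults $u,v,w$ such that $I+v$ and $I+u+w$ are consistent, but $I+v+u$ and $I+v+w$ are not [Sch03, Ch. 39]. Consider the orderings that begin $I,u,v,w$ and $I,w,v,u$, and agree elsewhere. They select the same extension, so its certificate cannot compare any two of $u,v,w$. The ordering that begins $I,v,u,w$ then satisfies this certificate too, yet selects a different extension.

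For pairwise conflicts we can rule out much more than a particular choice of bits. Fix a class $\mathcal G$ of conflict graphs and a number $n$ of defaults. A *convex surrogate* of dimension $D$ and gap $\epsilon$ consists of:

- a convex set $\mathcal K\subseteq\mathbb R^D$, with a point $w_\Upsilon\in\mathcal K$ for each ordering;
- a randomized system $\mathrm R_w$ for each $w\in\mathcal K$;
- a convex function $\ell_{q,E}:\mathcal K\to\mathbb R$ for each query $q$ with graph in $\mathcal G$ and each extension $E$ of $q$.

These must satisfy
$$\ell_{q,E}(w_\Upsilon)\le\mathbf 1[\Upsilon\text{ does not select }E],\qquad\Pr[\mathrm R_w(q)\ne E]\le\ell_{q,E}(w)+\epsilon. \tag{1}$$
When the correct answers are extensions, minimizing the expectation of $\ell$ then gives error at most $\mathrm{opt}+\epsilon$. No part of the surrogate is required to be efficiently computable.

**Theorem 3.** *Let $\mathcal G$ be a class of graphs closed under isomorphism and induced subgraphs. Let $D(n,\epsilon)$ be the least dimension of a convex surrogate with gap $\epsilon$.*

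1. *If $\mathcal G$ omits some star and some path, then $D(n,\epsilon)\le n^{O(1/\sqrt\epsilon)}$.*
2. *Otherwise, for every fixed $\epsilon<1/2$, $D(n,\epsilon)$ grows faster than every polynomial in $n$.*
3. *If $\mathcal G$ contains all cliques, then $D(n,\epsilon)\ge n^{\Omega(1/\sqrt\epsilon)}$ for each sufficiently small fixed $\epsilon$ and all large $n$.*

So, for convex surrogates, case 2 of Theorem 2 covers every class of graphs that can be covered. Cliques are also matroidal, so the exponent $1/\sqrt\gamma$ has the best possible order for such methods in cases 1 and 2.

The theorem does not exclude other kinds of learner. Note, however, that the star case is agnostic learning of monotone disjunctions, for which the polynomial-time algorithm of [ABS10] attains only a factor of about $n^{1/3}$.

### 4.2 Other Inference Procedures

The parameters need not be priorities. They may record which rules or antecedents of a theory are retained, as suggested in [GS94, §4.4]. Take any deterministic inference program that reports, along with its result, the parameters it read and the values it found. This family is 1-certified: replay the program on a claimed report and, if the report is reproduced, return the conjunction of those values. The approximation factor does not depend on the length of the derivation.

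Coarser answers are also allowed. Suppose the answer is a function of the output of a 1-certified family, and each answer arises from at most $r$ outputs, which can be listed. Then the family is $r$-certified. This does not cover Yes/No queries on which unboundedly many extensions agree.

### 4.3 Efficiency

An online guarantee with cost polynomial in $1/\gamma$ as well as $n$ would yield a polynomial-time learner for DNF, even if it covered only cliques [EWLK21].

A factor near 2 is much cheaper when $r=1$. Keep only the weights with $|I|=1$, and answer with the single setting $z^T$ for empty $T$. After an error, let $W$ be a literal of the correct answer's certificate that this setting violates, or $W=0$ if there is no certificate. Then $\langle x,W\rangle\le1/2$, and the nonconstant coefficients of $W$ have squared norm at most $1/4$. With $\eta=\gamma$, identity (3) below bounds the number of errors by $(2+\gamma)E^*+2N/\gamma$.

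### 4.4 Why Not Return an Ordering?

Given a loopless digraph, create one equally likely query per vertex $v$. In it, $v$ and its out-neighbors are mutually exclusive, and the correct extension is $\{v\}$. One ordering can answer a set of these queries correctly exactly when the corresponding vertices induce an acyclic subgraph.

A constant-factor learner that returns orderings would therefore approximate minimum directed feedback vertex set within a constant. That is hard under the Unique Games Conjecture [GHMRC11], and NP-hard according to a recent preprint [Ope26].

## 5 Conclusion

It is hard to find the most accurate ordering of a set of defaults, but in many cases it is possible to answer nearly as well as that ordering does. If each answer has a bounded number of efficiently computable certificates, a committee of polynomial size and a low-degree arbiter come within any fixed factor $1+\gamma$ of the optimal error, plus $\epsilon$. This covers all matroidal conflicts, and every hereditary class of pairwise conflicts that a convex surrogate of polynomial dimension can handle.

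We leave two questions open. Can a non-convex learner handle all paths in polynomial time? Is there a classification like Theorem 3 for conflicts involving more than two defaults?

## A Proof of Theorem 1

**Proof of Lemma 1.** Let $T_0$ be the empty conjunction, whose score is 1. Suppose $i<k$ and $T_i$ is a sub-conjunction of $C$ with at most $i$ literals and score at most $2^{-i}$. The committee member $z^{T_i}$ violates some literal $\lambda$ of $C$. By the definition of $z^{T_i}$ and linearity,
$$\langle x,T_i\lambda\rangle\le\tfrac12\langle x,T_i\rangle\le2^{-i-1}.$$
Put $T_{i+1}=T_i\lambda$, and finally $T_C=T_k$. □

**Proof of Lemma 2.** By (C1), certificates of different answers have no common solution. Each is satisfiable, so they contain opposite literals.

For each unordered pair of answers in $S$, fix the following contest, played on a setting $z$. Take the first remaining certificate of each answer, read a variable on which the two disagree, and discard the one that is falsified. Repeat until one answer has no certificates left; that answer loses. The contest reads at most $2r-1$ variables, so its outcome is a function of degree at most $2r-1$. An answer cannot lose if $z$ satisfies one of its certificates.

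Let $j=|S|$, and let $\Lambda_a(z)\in\{0,\dots,j-1\}$ be the number of contests that $a$ loses. Define
$$\Phi(u)=\left(\frac{1-\cos(m\arccos(1-2u))}{2m^2u}\right)^2 .$$
This is a polynomial of degree $2m-2$ with rational coefficients. At $u=\sin^2\phi$ it equals $(\sin m\phi/(m\sin\phi))^4$. Hence $\Phi(0)=1$, and $0\le\Phi(u)\le\min\{1,(m^2u)^{-2}\}$ on $(0,1]$.

Put $P_a=\Phi(\Lambda_a/j)$. It has degree at most $d$, lies in $[0,1]$, and equals 1 wherever a certificate of $a$ holds.

Fix $z$ and sort the answers by increasing $\Lambda_a(z)$. The first $i$ answers play $\binom i2$ contests among themselves, so the $i$-th has $\Lambda_a\ge(i-1)/2$. With $A=2j/m^2$, this gives
$$\sum_{a\in S}P_a\le1+\int_0^\infty\min\{1,(A/t)^2\}\,dt=1+\frac{4j}{m^2}\le1+\frac{\kappa j}4 .$$

Now set
$$F^S_a=(1+\kappa)P_a+\frac1j\Big(1-(1+\kappa)\sum_{a'\in S}P_{a'}\Big).$$
These functions sum to 1, which settles the case $j=1$. For $j\ge2$ the second term is at least $-\kappa/j-(1+\kappa)\kappa/4\ge-\kappa$. So $F^S_a\ge(1+\kappa)P_a-\kappa$, which gives both lower bounds. Finally, since $\sum_{a'}P_{a'}\ge P_a$,
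$$F^S_a\le(1-1/j)(1+\kappa)P_a+1/j\le1+\kappa.\qquad\square$$

**Part 1.** Fix an admissible $z$. Consider one call Update$(x,q,a)$, and let $e^*=\mathbf 1[\mathrm R(q,z)\ne a]$. We claim that
$$1-\langle x,W\rangle\ge(1-\kappa)e,\qquad1-W(z)\le(1+\kappa)e^*,\qquad|W|\le2r, \tag{2}$$
and that either $e=0$ or $e\ge\kappa$. There are three cases.

- *The answer $a$ was never in $S$.* Then $e=1$. By (C1), no committee member satisfies a certificate of $a$, so Lemma 1 applies and $\langle x,W\rangle\le r2^{-k}\le\kappa$. Also $0\le W\le r$. If $e^*=0$, then $z$ satisfies a certificate by (C2), so $W(z)\ge1$.
- *It was deleted.* Then $e=1$ and $\langle x,W\rangle<\kappa$. The other two inequalities follow from Lemma 2 and (C2).
- *It survived.* Then $e=1-\langle x,W\rangle$, and Lemma 2 and (C2) apply as before. If it is the only survivor, then $e=0$. Otherwise another survivor has probability at least $\kappa$.

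Let $x^z=(\chi_I(z))_I$. Then $\|x^z\|^2=M$ and $\langle x^z,W\rangle=W(z)$. If $e>0$, the new weight vector $x'$ satisfies
$$\|x-x^z\|^2-\|x'-x^z\|^2=2\eta\big(W(z)-\langle x,W\rangle\big)-\eta^2\sum_{I\ne\emptyset}\hat W(I)^2. \tag{3}$$
By Parseval's identity, the last term is at most $4r^2\eta^2=2\eta\kappa^2\le2\eta\kappa e$. With (2), we obtain
$$\|x-x^z\|^2-\|x'-x^z\|^2\ge2\eta\big((1-2\kappa)e-(1+\kappa)e^*\big).$$
This also holds when $e=0$, since then $x'=x$. Summing over the sequence gives
$$(1-2\kappa)\sum_te_t\le(1+\kappa)E^*+Mr^2/\kappa^2 .$$
Since $\kappa\le\gamma/5\le1/5$, we have $(1+\kappa)/(1-2\kappa)\le1+\gamma$ and $1/(1-2\kappa)\le2$. Part 1 follows.

**Part 2.** Write $\beta=(1+\gamma)\,\mathrm{opt}$. We may assume $\beta+\epsilon<1$. Apply Part 1 to $L$ independent samples and an optimal $z$, and take expectations. The weights used on a sample are independent of that sample. So, after a uniformly random number $t<L$ of updates, Answer has expected error at most $\beta+\epsilon/8$.

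Drawing $\omega$ from the grid changes the probability of the correct answer by at most $\epsilon/8$. Each candidate therefore has expected error at most $\beta+\epsilon/4$. By Markov's inequality, its error exceeds $\beta+\epsilon/2$ with probability at most
$$\frac{\beta+\epsilon/4}{\beta+\epsilon/2}\le1-\frac\epsilon4 .$$
Thus some candidate has error at most $\beta+\epsilon/2$, except with probability $\delta/2$.

By Hoeffding's inequality, all $K$ empirical errors are within $\epsilon/4$ of the true errors, except with probability $\delta/2$. When both events hold, the returned candidate has error at most $\beta+\epsilon$.

**Cost.** The set $S$ starts with at most $(2N+1)^k$ members, and its shares are recomputed at most once per member. Each computation manipulates polynomials with at most $M+1$ coefficients. All coefficients and weights are rational, with a common denominator of $N^{O(d)}$ bits. So Answer and Update take $N^{O(d)}$ steps, and the bound for CertAcc follows from Figure 1. □ (Theorem 1)

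## B Proof of Theorem 2

We use one observation about orderings.

(∗) *Suppose $\Upsilon$ selects $E$. If $J\subseteq E$, $u\in H_q\setminus E$, and $(E\setminus J)+u$ is consistent, then some member of $J$ precedes $u$.*

Otherwise the defaults adopted before $u$ would all lie in $E\setminus J$, and $u$ would have been adopted.

In each case we give one certificate to each legal answer, and none to any other. We show that an ordering satisfies the certificate of its own answer, and we verify (C1). Together these facts show that R agrees with the orderings and that (C2) holds. Each certificate is satisfiable, because every legal answer is produced by an ordering that lists it first.

**Case 1.** Use one bit per pair of defaults, saying which comes first. For an arbitrary $z$, let $B_z(u)$ be the set of members of $H_q$ that $z$ puts before $u$, and define
$$\mathrm R(q,z)=\{u\in H_q:\ u\notin\mathrm{span}\,B_z(u)\}.$$
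Each span test takes $O(n)$ consistency tests.

The certificate of a basis $E$ says "$v$ before $u$" for all $v\in E$ and $u\in H_q\setminus E$ such that $E-v+u$ is consistent. By (∗), every ordering that selects $E$ satisfies it.

Now let $z$ be any setting that satisfies it.

- Suppose $u\in H_q\setminus E$. The unique circuit in $E+u$ consists of $u$ and those $v\in E$ for which $E-v+u$ is consistent. All these $v$ lie in $B_z(u)$, so $u\notin\mathrm R(q,z)$.
- Suppose $v\in E$. Every $u\ne v$ outside $\mathrm{span}(E-v)$ lies outside $E$ and makes $E-v+u$ consistent, so $z$ puts it after $v$. Hence $B_z(v)\subseteq\mathrm{span}(E-v)$. This span does not contain $v$, so $v\in\mathrm R(q,z)$.

Thus $\mathrm R(q,z)=E$.

**Case 2.** In a connected induced bipartite subgraph of a conflict graph, neighborhoods give induced stars and shortest paths are induced. Its degrees and diameter are therefore less than $b$, so it has at most $s=b^b$ vertices.

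Use one bit for each unordered pair $\{J,J'\}$ of disjoint nonempty sets of defaults with $|J\cup J'|\le s$. The bit names one of the two sets as *leading*. For an ordering, the leading set is the one that contains the first member of $J\cup J'$. Thus $N\le(2n+1)^s$.

The certificate of an extension $E$ says "$J$ leads $J'$" for each such pair in which $J\subseteq E$, $J'\subseteq H_q\setminus E$, and $J$ contains every neighbor in $E$ of every member of $J'$. By (∗), every ordering that selects $E$ satisfies it.

To define R, we associate a game with each $v\in H_q$. Two players hold disjoint independent sets. Initially Pro holds $\{v\}$ and Con holds nothing. Each vertex held is *processed* once, in order of entry, with ties broken in a fixed way.

When a vertex $u$ held by one player is processed, the other player adds zero or more unheld neighbors of $u$ to his own set. His set must remain independent, and must now contain a neighbor of $u$. A player with no legal move loses. If all held vertices have been processed, both sets are nonempty, and the winner is the player whose set leads according to $z$.

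The held vertices always induce a connected bipartite graph, so there are at most $s$ of them. The required bit therefore exists, and the game can be solved in time $n^{O(s)}$. Let $\mathrm R(q,z)$ be the set of $v$ for which Pro has a winning strategy.

Suppose $z$ satisfies the certificate of $E$. Call Pro *honest* if $v\in E$, and Con honest otherwise. When an opponent's vertex $u$ is processed, the honest player adds all neighbors of $u$ in $E$ that he does not yet hold.

His set stays inside $E$. The opponent's set stays outside $E$, because each vertex the opponent adds is adjacent to a member of $E$. Since $E$ is maximal, each opponent's vertex has a neighbor in $E$, so the honest moves are legal.

If play reaches the end, the honest set contains every neighbor in $E$ of every vertex of the opponent. The certificate then says that it leads. So the honest player always wins, and $\mathrm R(q,z)=E$.

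**Case 3.** Use one bit per pair. Call a default *available* if it is not yet adopted and is consistent with those that are. The procedure R repeatedly adopts the available default that $z$ puts before all other available defaults, and stops when none is available. If some are available but none comes before all the others, it returns a failure symbol.

An answer $(v_1,\dots,v_t)$ is legal if it lists an extension. Its certificate says "$v_i$ before $u$" for every $i$ and every $u\ne v_i$ that is available after $v_1,\dots,v_{i-1}$. Induction on $i$ gives (C1). An ordering always adopts the first available default, since a rejected default stays inconsistent. It therefore satisfies the certificate of its own answer. □ (Theorem 2)

## C Proof of Theorem 3

**Part 1.** Use the family from case 2 of Theorem 2, with $\gamma=\epsilon$. Let $\mathcal K=\mathbb R^M$, let $w_\Upsilon=x^z$ for the setting $z$ of $\Upsilon$, and let $\mathrm R_x$ be Answer$(x,\cdot)$. Define
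$$\ell_{q,E}(x)=\max_W\big(1-\langle x,W\rangle\big)-\kappa,$$
where $W$ ranges over the finitely many functions that Update$(\cdot,q,E)$ can construct. This function is convex, and (2) gives (1) with gap $2\kappa\le\epsilon$.

**From surrogates to polynomials.** From here on, $d$ and $L$ denote arbitrary positive integers. Fix a graph in $\mathcal G$ whose vertices, called *positions*, are $1,\dots,L$ and possibly 0.

A string $y\in\{0,1\}^L$ orders the positions by increasing *value*. Position $i\ge1$ has value $-i$ if $y_i=1$ and $+i$ if $y_i=0$. Position 0 has value 0.

Fix an extension $E$ and a set $\mathcal E$ of $t$ other extensions, and suppose $\epsilon'=(t+1)\epsilon/2<1/2$. Put
$$g(y)=\mathbf 1[y\text{ selects }E],\qquad h(y)=\mathbf 1[y\text{ selects no member of }\mathcal E].$$

**Lemma 3.** *If $\liminf_nD(n,\epsilon)/n^d=0$, then some polynomial $f$ of degree less than $d$ satisfies $g-\epsilon'\le f\le h+\epsilon'$ on $\{0,1\}^L$.*

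*Proof.* Take a surrogate of dimension $D=D(n,\epsilon)$ and any query that assigns defaults to the positions. Regard $g$ and $h$ as functions of the ordering.

Suppose two distributions $\nu,\nu'$ on orderings give $w_\Upsilon$ the same mean $w$. By (1) and Jensen's inequality, $\mathrm R_w$ returns $E$ with probability at least $\mathbb E_\nu g-\epsilon$. It returns a member of $\mathcal E$ with probability at least $1-\mathbb E_{\nu'}h-t\epsilon$. These events are disjoint, so
$$\mathbb E_\nu(g-\epsilon')\le\mathbb E_{\nu'}(h+\epsilon').$$
By Farkas' lemma, some affine function of $w_\Upsilon$ lies between $g-\epsilon'$ and $h+\epsilon'$ for all $\Upsilon$.

For large $n$, choose a prime $p>L$ with $n/(4L)\le p\le(n-1)/L$. Reserve one default for position 0, and name $Lp$ others $(i,c)$, with $1\le i\le L$ and $c\in\mathbb F_p$. An array $z\in\{0,1\}^{L\times p}$ gives $(i,c)$ the value $-i$ if $z_{i,c}=1$, and $+i$ otherwise. It thereby defines an ordering, with ties broken in a fixed way and unused defaults placed last.

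For each of the $p^d$ polynomials $\pi$ of degree less than $d$ over $\mathbb F_p$, consider the query that puts $(i,\pi(i))$ at position $i$. Its selected extension depends only on $y=(z_{i,\pi(i)})_i$. The affine function found above for this query gives a function $f_\pi(z)$ with $|f_\pi|\le2$. All the $f_\pi$ lie in one space $V$ of dimension at most $D+1$.

Average $f_\pi$ over the bits outside $y$ to obtain $\bar f_\pi(y)$, which satisfies the same bounds. Let $\psi_\pi$ be the part of $\bar f_\pi$ of Fourier degree at least $d$. Two queries share fewer than $d$ bits, so the $\psi_\pi$ are pairwise orthogonal under the uniform distribution on $z$.

We have $\mathbb E[f_\pi\psi_\pi]=\|\psi_\pi\|_2^2$. Hence, if $\psi_\pi\ne0$, the projection of $\psi_\pi/\|\psi_\pi\|_2$ onto $V$ has norm at least $\|\psi_\pi\|_2/2$. The squared norms of the projections of orthonormal vectors sum to at most $\dim V$. So some $\pi$ has
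$$\|\psi_\pi\|_2^2\le4(D+1)/p^d .$$
This bound tends to 0 along a sequence of $n$. Any limit point of the corresponding functions $\bar f_\pi$ on $\{0,1\}^L$ is the required $f$. □

We take $f$ multilinear, so $|f|\le2$ on $[0,1]^L$. Below, $\mathbf e_j$ is the $j$-th unit vector.

**Stars.** Let position 0 be the center. Take $E=\{0\}$, and let $\mathcal E$ contain only the set of all leaves, so $\epsilon'=\epsilon$. Both $g$ and $h$ are the indicator of $y=0$.

The polynomial $\varphi(u)=f(u,\dots,u)$ is bounded by 2 on $[0,1]$, and
$$\varphi'(0)=\sum_j\big(f(\mathbf e_j)-f(0)\big)\le-L(1-2\epsilon').$$
Markov's inequality for derivatives states that $|\varphi'|\le2(\deg\varphi)^2\max|\varphi|$ on $[0,1]$. Therefore
$$L(1-2\epsilon')\le4d^2. \tag{4}$$
For any fixed $d$ and $\epsilon<1/2$, this fails when $L$ is large.

**Paths.** Take the path $1,\dots,L$ with $L=2^\lambda$. Let $E$ be the odd positions, and let $\mathcal E$ contain only the set of even positions. The string $s_j=1^j0^{L-j}$ gives the order $j,j-1,\dots,1,j+1,\dots,L$. For $j\ge1$ this selects the positions with the parity of $j$. Hence
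$$\sum_{j=2}^L|f(s_j)-f(s_{j-1})|\ge(L-1)(1-2\epsilon). \tag{5}$$

So $f$ solves a form of ordered search, whose degree is studied in [BW99, BV23]. We prove the bound we need directly, using the dyadic decomposition familiar from triangular truncation [KP70].

Write $f=\sum_{i<d}f_i$, where $f_i(y)=B_i(y,\dots,y)$ and $B_i$ is a symmetric $i$-linear form. For $y\in[0,1]^L$, the numbers $f_i(y)$ are the coefficients of $u\mapsto f(uy)$, a polynomial bounded by 2 on $[0,1]$. They are therefore bounded in terms of $d$ alone. Apply the polarization identity
$$i!\,B_i(y^1,\dots,y^i)=\sum_{A\subseteq\{1,\dots,i\}}(-1)^{i-|A|}f_i\Big(\sum_{a\in A}y^a\Big)$$
to nonnegative arguments, and split general arguments into positive and negative parts. This gives a constant $c_d$, independent of $L$, such that
$$|B_i(y^1,\dots,y^i)|\le c_d\prod_a\|y^a\|_\infty .$$
Since $f$ is multilinear,
$$f(s_j)-f(s_{j-1})=\sum_{1\le i<d}i\,B_i(\mathbf e_j,s_{j-1},\dots,s_{j-1}).$$

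Give each proper dyadic subinterval $I$ of $\{1,\dots,L\}$ an independent uniform sign $\sigma_I$, and let $U=\sum_I\sigma_I\mathbf 1_I$. The set $\{1,\dots,j-1\}$ is a disjoint union of at most $\lambda$ such intervals. Let $\tau_j$ be the sum of their signs. Then $\|U\|_\infty\le\lambda$, $|\tau_j|\le\lambda$, and $\mathbb E[\tau_jU]=s_{j-1}$.

Take independent copies $(U^{(a)},\tau^{(a)})$ of this pair. For any signs $\theta_j$,
$$\sum_j\theta_jB_i(\mathbf e_j,s_{j-1},\dots,s_{j-1})
=\mathbb E\,B_i\Big(\sum_j\theta_j\tau^{(2)}_j\cdots\tau^{(i)}_j\mathbf e_j,\ U^{(2)},\dots,U^{(i)}\Big)\le c_d\lambda^{2i-2}.$$
Choose $\theta_j$ to be the sign of $f(s_j)-f(s_{j-1})$. The left side of (5) is then at most $d^2c_d\lambda^{2d}$, which contradicts (5) for large $\lambda$.

**Part 2.** Here $\mathcal G$ contains all stars or all paths. In either case, Lemma 3 and the corresponding contradiction show that $\liminf_nD(n,\epsilon)/n^d>0$ for every $d$.

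**Part 3.** Take the clique on $0,\dots,L$, with $L=\lfloor1/(2\epsilon)\rfloor-1$. Let $E=\{0\}$, and let $\mathcal E$ consist of the other $L$ singletons. Then $\epsilon'\le1/4$, and $g,h$ are as for the star, so (4) gives $L\le8d^2$. By Lemma 3, $\liminf_nD(n,\epsilon)/n^d>0$ for every positive integer $d<\sqrt{L/8}$. □ (Theorem 3)

## References

[ABS10] P. Awasthi, A. Blum, and O. Sheffet. Improved guarantees for agnostic learning of disjunctions. In *COLT*, 2010.

[Bre89] G. Brewka. Preferred subtheories: An extended logical framework for default reasoning. In *IJCAI*, 1989.

[BRS11] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.

[BV23] M. Bun and N. Voronova. Approximate degree lower bounds for oracle identification problems. In *TQC*, 2023.

[BW99] H. Buhrman and R. de Wolf. A lower bound for quantum search of an ordered list. *Information Processing Letters*, 70, 1999.

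[CGKPT24] F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. In *NeurIPS*, 2024.

[EWLK21] E. Emamjomeh-Zadeh, C.-Y. Wei, H. Luo, and D. Kempe. Adversarial online learning with changing action sets: Efficient algorithms with approximate regret bounds. In *ALT*, 2021.

[GHMRC11] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, and M. Charikar. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM Journal on Computing*, 40, 2011.

[GS94] R. Greiner and D. Schuurmans. Learning an optimally accurate representation system. In *Foundations of Knowledge Representation and Reasoning*. Springer, 1994.

[KKK19] S. Karmalkar, A. Klivans, and P. Kothari. List-decodable linear regression. In *NeurIPS*, 2019.

[KKMS08] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37, 2008.

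[KNS10] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 80, 2010.

[KP70] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

[KS10] A. Klivans and A. Sherstov. Lower bounds for agnostic learning via approximate rank. *Computational Complexity*, 19, 2010.

[NS94] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[Ope26] OpenAI. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math, 2026.

[OS26] T. Oki and S. Sakaue. Finite and corruption-robust regret bounds in online inverse linear optimization under M-convex action sets. Preprint, 2026.

[RA16] H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *Journal of Machine Learning Research*, 17, 2016.

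[RBHKF25] D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. arXiv:2502.12465, 2025.

[Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[She11] A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
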